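# On the Privacy-Utility Trade-off When Common Information Exceeds Mutual Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a mechanism that discloses useful data $Y$ while leaking at most $\epsilon\le I(X;Y)$ nats about private data $X$, where both alphabets are finite. Zamani, Oechtering and Skoglund showed that the utility is at most $H(Y|X)+\epsilon$. They also showed that this bound is attained, with or without direct access to $X$, when the common information equals the mutual information. We study how much of this result remains when the two quantities differ. Let $\delta$ be Wyner's common information minus the mutual information. With direct access and $\epsilon\ge1$, we prove that the gap to the upper bound is at most $\delta$. Equivalently, $H(X)$ in the known lower bound $H(Y)-H(X)+\epsilon$ can be replaced by Wyner's common information. A family of examples shows that this is the exact worst case. For $0\le\epsilon<1$, which includes perfect privacy, the gap is at most $\min\{6\delta,\delta+1\}$, and at most $\delta$ if $X$ or $Y$ is binary. The best constant in this range is left open. Finally, without direct access the gap is unbounded under any positive constraint on $\delta$.

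## I. Introduction

The trade-off between utility and privacy, with both measured by mutual information, has been studied for two kinds of mechanisms: those that observe only the useful data, and those that also observe the private data [1]–[6].

In [2], the privacy funnel is introduced, and in [3] the corresponding rate-privacy function is analyzed. Perfect privacy is treated in [4] by linear programming and in [5] by the Functional Representation Lemma (FRL). In [1], the FRL and the Strong Functional Representation Lemma (SFRL) of [7] are extended to non-zero leakage by randomized response. Further designs of this type are given in [6].

In [8], the two kinds of mechanisms are shown to have the same privacy-distortion region when the common information equals the mutual information. In [1], it is shown that under this condition both attain the general upper bound on the utility. Either Wyner's notion [9] or that of Gács and Körner [10] can be used there. In [11], the sources that attain the upper bound at zero leakage are characterized, and the condition is noted to be sufficient but not necessary.

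For arbitrary sources, the gap to the upper bound at zero leakage is the excess functional information of [7]. In [12], its worst case for large mutual information is found up to a vanishing term. In [13] and [14], it is determined within one nat by the functional information. The resulting achievability bounds contain additive constants and do not recover the equality above. The earlier result closest to ours is the bound in [7] by the common entropy of [15]. This is the least *entropy* of a variable that makes the two data conditionally independent. Wyner's common information charges only a *mutual information* for that variable, and it can be strictly smaller. To our knowledge, no quantitative bound on the gap in terms of Wyner's quantity has been published.

In this paper, the random variables (RVs) $X$, $Y$ and $U$ are the private, useful and disclosed data, and $\epsilon$ is the permitted leakage. We write $\delta$ for Wyner's common information minus the mutual information. We ask how far the optimal utility can fall below $H(Y|X)+\epsilon$ for a given $\delta$. All results are for finite alphabets and $\epsilon\le I(X;Y)$, and they are organized in three parts.

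**Part I (*Direct access with at least one nat of leakage*):** We construct a functional representation that leaks at most one nat and satisfies $I(X;U|Y)\le\delta$. Hence, for $\epsilon\ge1$ the gap is at most $\delta$. In this range, one inequality implies both the first lower bound of [1] and its equality result for direct access.

**Part II (*Direct access with small or zero leakage*):** We prove that the functional information never exceeds Wyner's common information. Together with a resampling argument, this bounds the gap by $\min\{6\delta,\delta+1\}$ for every $\epsilon\ge0$, and by $\delta$ when $X$ or $Y$ is binary.

**Part III (*Limits of improvement*):** We construct sources whose gap approaches $\delta$ at any fixed leakage. We also show that no bound in terms of $\delta$ and $\epsilon$ holds when the private data is hidden.

The contributions are as follows:

**(i)** We find the exact worst-case gap with direct access for $\epsilon\ge1$.

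**(ii)** For $0\le\epsilon<1$, we find it within a factor of six and within one nat. We do not determine it exactly in this range.

**(iii)** We separate the two scenarios, which have the same trade-off when $\delta=0$.

**Notation:** Logarithms are natural and $e$ is their base. We write $\varphi(v)=-v\ln v$ with $\varphi(0)=0$, and $h_b(v)=\varphi(v)+\varphi(1-v)$. Furthermore, $(v)^+=\max\{v,0\}$ and $D(\cdot\|\cdot)$ is the KL-divergence. By Gibbs' inequality we mean that $\int a\ln q\le\int a\ln a$ for a probability density $a$ and any $q\ge0$ with $\int q\le1$.

## II. System Model and Problem Formulation

Let $(X,Y)\sim P_{XY}$ take values in finite alphabets $\mathcal X$ and $\mathcal Y$, and let $0\le\epsilon\le I(X;Y)$. Following [1], the trade-offs without and with direct access to the private data are

$$
g_\epsilon(P_{XY})=\sup_{\substack{P_{U|Y}:\ X-Y-U\\ I(X;U)\le\epsilon}}I(Y;U),
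\qquad
h_\epsilon(P_{XY})=\sup_{P_{U|XY}:\ I(X;U)\le\epsilon}I(Y;U).
$$

By the support lemma, it suffices to consider finite $U$. Wyner's common information is

$$
C(X;Y)=\min_{W:\ X-W-Y}I(W;X,Y),
$$

where the minimum is attained by a finite $W$ [9]. It satisfies $I(X;Y)\le C(X;Y)\le\min\{H(X),H(Y)\}$. We define

$$
\delta=C(X;Y)-I(X;Y),\qquad \Delta_\epsilon=H(Y|X)+\epsilon-h_\epsilon(P_{XY}).
$$

For $d>0$, the problem is to find the worst-case gap

$$
\Delta^*_\epsilon(d)=\sup\{\Delta_\epsilon:\ I(X;Y)>\epsilon,\ \delta\le d\},
$$

where the supremum is over all finite alphabets and all $P_{XY}$.

**Remark 1.** If $X-W-Y$ holds, then $I(W;X)=I(W,Y;X)=I(X;Y)+I(W;X|Y)$. Hence,

$$
I(W;X,Y)-I(X;Y)=I(W;X|Y)+I(W;Y|X).\tag{1}
$$

Our constructions work for every finite $W$ with $X-W-Y$, with (1) in place of $\delta$. The designer therefore does not need an optimal $W$.

## III. Relation Between the Bounds

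In this section we collect the known facts that we use. The chain rule gives the identity [1], [5]

$$
I(Y;U)=I(X;U)+H(Y|X)-H(Y|X,U)-I(X;U|Y),\tag{2}
$$

which implies $\Delta_\epsilon\ge0$. The first lower bound of [1] is

$$
h_\epsilon(P_{XY})\ge L_1^\epsilon=H(Y)-H(X)+\epsilon,\tag{3}
$$

i.e., $\Delta_\epsilon\le H(X|Y)$. The equality result of [1] states that

$$
\delta=0\ \Longrightarrow\ g_\epsilon(P_{XY})=h_\epsilon(P_{XY})=H(Y|X)+\epsilon.\tag{4}
$$

The FRL [5, Lemma 1] states that for any finite pair $(A,B)$ there is a finite RV $U'$, independent of $A$, with $H(B|A,U')=0$. The next lemma restates standard arguments from [1] in the form we need.

**Lemma 1.** *The following statements hold.*

1. *The function $\epsilon\mapsto\Delta_\epsilon$ is convex and non-increasing on $[0,I(X;Y)]$, and it vanishes at $I(X;Y)$.*
2. *If $H(Y|X,U)=0$ and $I(X;U)\le\epsilon$, then $\Delta_\epsilon\le I(X;U|Y)$.*
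3. *The supremum defining $h_\epsilon(P_{XY})$ can be restricted to $U$ with $H(Y|X,U)=0$.*

*Proof.* Choosing between two mechanisms by an independent coin, and disclosing the coin, averages both the leakage and the utility. Thus $\Delta_\epsilon$ is convex. It is non-negative, and $U=Y$ shows that it vanishes at $I(X;Y)$. Hence it is non-increasing.

For the second statement, put $\epsilon'=I(X;U)$. By (2), $\Delta_\epsilon\le\Delta_{\epsilon'}\le I(X;U|Y)$.

For the third, apply the FRL to $((X,U),Y)$ and disclose $(U,U')$. The leakage is unchanged and the utility does not decrease. ∎

In particular, $\Delta_0$ equals the excess functional information $\psi(X\to Y)$ of [7], which is the infimum of $I(X;U|Y)$ subject to $I(X;U)=H(Y|X,U)=0$.

## IV. Main Results

We first derive lower bounds on $h_\epsilon(P_{XY})$ in the two leakage ranges. We then study their tightness and the scenario with hidden private data.

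### A. Direct access with at least one nat of leakage

The construction rests on an inequality between two distributions.

**Lemma 2.** *Let $p$ and $q$ be distributions on $\mathcal Y$ such that $p(y)>0$ whenever $q(y)>0$. Define $S_{p,q}(s)=\sum_{y}\max\{p(y),s\,q(y)\}$ for $s\ge0$. Then*

$$
\sum_{y:\,q(y)>0}q(y)\ln S_{p,q}\!\left(e\,\frac{p(y)}{q(y)}\right)\le1 .
$$

*Proof.* See Appendix A. ∎

**Lemma 3** (Functional representation from a common variable)**.** *For any finite RVs with $X-W-Y$, there exists a finite RV $U$ such that*

$$
H(Y|X,U)=0,\qquad I(X;U)\le1,
$$

*and*

$$
I(X;U|Y)\le I(W;X|Y)+I(W;Y|X).
$$

*Proof.* See Appendix A. ∎

**Remark 2.** In the Poisson functional representation [7], $Y$ is the winner of a race of exponential clocks with rates $P_{Y|X}(\cdot|X)$. We condition the clocks so that $Y$ also wins the race with rates $P_{Y|W}(\cdot|W)$, by a factor of $e$. The leakage pays for this margin. In return, once $W$ and $Y$ are known, the clocks reveal little more about $X$. Running two races on the same clocks is the idea behind the Poisson matching lemma [16].

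**Theorem 1.** *For any finite pair $(X,Y)$ and any $1\le\epsilon\le I(X;Y)$, we have $\Delta_\epsilon\le\delta$. Equivalently,*

$$
H(Y)-C(X;Y)+\epsilon\ \le\ h_\epsilon(P_{XY})\ \le\ H(Y)-I(X;Y)+\epsilon .\tag{5}
$$

*Proof.* Let $W$ attain $C(X;Y)$ and let $U$ be given by Lemma 3. The mechanism can draw $W$ from $P_{W|XY}$, so $U$ is feasible. Lemma 1 and (1) give $\Delta_\epsilon\le I(X;U|Y)\le\delta$. The upper bound follows from (2). ∎

Since $C(X;Y)\le H(X)$, the lower bound in (5) is never smaller than $L_1^\epsilon$. It meets the upper bound when $\delta=0$. The next example shows that the gain over the bounds of [1] can be arbitrarily large.

**Example 1.** Let $n\ge2$ and $m=n^2+1$. Let $W$ be uniform on $\mathbb Z_m$ and let $N_1,N_2$ be uniform on $\{0,\dots,n-1\}$, all independent. Put $X=W+N_1$ and $Y=W+N_2$ modulo $m$, and let $N=N_2-N_1$. Then $H(X|Y)=H(Y|X)=H(N)$ and

$$
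0\le H(N)-\ln n=\frac2n\sum_{j=1}^{n-1}\varphi(j/n)\le2\int_0^1\varphi(v)\,dv=\frac12,
$$

where the last inequality uses the concavity of $\varphi$. Thus,

$$
\delta\le I(W;X,Y)-I(X;Y)=2\,(H(N)-\ln n)\le1 .
$$

Fix $\epsilon\ge1$ and let $n\to\infty$, so that $I(X;Y)\ge\ln n-\frac12\to\infty$. Theorem 1 gives $\Delta_\epsilon\le1$. In contrast, the gaps left by the three lower bounds of [1] all diverge:

- For $L_1^\epsilon$ the gap is $H(X|Y)\ge\ln n$.
- For $L_2^\epsilon$ it is a convex combination of $H(X|Y)$ and a term that grows as $\ln I(X;Y)$.
- For $L_3^\epsilon$ it is $(H(Y|X)-g_0(P_{XY}))(1-\epsilon/I(X;Y))$. Here $g_0(P_{XY})=0$, because the circulant matrix $P_{X|Y}$ is invertible when $m$ and $n$ are coprime.

### B. Direct access with small or zero leakage

For a finite pair $(Z,K)$, let $\omega_k(t)=\mathbb P\{P_{K|Z}(k|Z)\ge t\}$ and define

$$
I_F(Z\to K)=\sum_k\int_0^1\varphi(\omega_k(t))\,dt,\qquad
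J(Z\to K)=\sum_k\int_0^1\varphi(1-\omega_k(t))\,dt .
$$

The first quantity appears in [7, Proposition 1] and is called the functional information in [13], [14]. The upper bound $U_2^0$ on $h_0(P_{XY})$ in [1] equals $H(Y)-I_F(X\to Y)$. Since $\varphi(1-v)\le v$ and $\sum_k\int_0^1\omega_k(t)\,dt=1$, we have

$$
J(Z\to K)\le1.\tag{6}
$$

The next lemma is essentially the ring toss code of [13], applied to the shared rejection sampler of [17]. We need one sampler to serve all input distributions, so we include a proof.

**Lemma 4.** *For any kernel $P_{K|Z}$ between finite alphabets, there exist a finite RV $U$ and a function $f$ such that $f(z,U)\sim P_{K|Z}(\cdot|z)$ for every $z$. Furthermore, for every distribution of $Z$, with $Z$ independent of $U$,*

$$
H(f(Z,U)\,|\,U)\le I_F(Z\to K)+J(Z\to K).
$$

*Proof.* See Appendix B. ∎

We now bound both terms by means of an intermediate RV.

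**Lemma 5.** *For any finite RVs with $Z-V-K$, we have*

$$
I_F(Z\to K)\le I(V;Z,K),\tag{7}
$$

$$
J(Z\to K)\le2I(V;Z)+\tfrac12I(V;K).\tag{8}
$$

*Proof.* See Appendix B. ∎

**Corollary 1.** *For any finite pair $(X,Y)$, we have $I_F(X\to Y)\le C(X;Y)$.*

Since $I(X;Y)\le I_F(X\to Y)$ [14, Proposition 3], Corollary 1 is a closed-form strengthening of the classical bound $I(X;Y)\le C(X;Y)$.

Applying Lemma 4 directly to $(X,Y)$ leaves the term $J(X\to Y)$, which is positive even for a non-constant $X=Y$. In the next theorem we avoid this additive loss by running the sampler on a resampled copy of the source.

**Theorem 2.** *For any finite pair $(X,Y)$, we have*

$$
\psi(X\to Y)=\Delta_0\le\min\{6\delta,\ \delta+1\}.\tag{9}
$$

*More generally, for $0\le\epsilon\le I(X;Y)$,*

$$
\Delta_\epsilon\le\delta+(1-\epsilon)^+\min\{5\delta,\,1\}.\tag{10}
$$

*If $|\mathcal X|=2$ or $|\mathcal Y|=2$, then (5) holds for all $0\le\epsilon\le I(X;Y)$.*

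*Proof.* Suppose that $(X,\hat Y)\sim P_{XY}$ and that $U$ is independent of $X$. Then the kernel $P_{U|X\hat Y}$ is a mechanism with zero leakage, so

$$
\Delta_0\le H(\hat Y|U)-I(X;Y).\tag{11}
$$

*The bound $\delta+1$.* Apply Lemma 4 to $P_{Y|X}$ and put $\hat Y=f(X,U)$. Corollary 1 and (6) give $H(\hat Y|U)\le C(X;Y)+1$. Now use (11).

*The bound $6\delta$.* Let $P_{XWY}$ attain $C(X;Y)$, and put $\delta_1=I(W;X|Y)$ and $\delta_2=I(W;Y|X)$. By (1), $\delta=\delta_1+\delta_2$.

Let $(X,W,\tilde Y)\sim P_{XWY}$ and $Z=(X,\tilde Y)$. Draw $V$ from $P_{W|XY}(\cdot|Z)$, and then draw $K$ from $P_{Y|W}(\cdot|V)$. The Markov chain $W-Z-V-K$ holds. Both $(X,V,\tilde Y)$ and $(X,V,K)$ have the distribution $P_{XWY}$.

We first bound $a=I(V;Z|W)$ and $b=I(V;K|Z,W)$. We have

$$
\begin{aligned}
a&=I(V;X|W)+I(V;\tilde Y|X,W)\\
&\overset{(a)}{\le}I(V;X|\tilde Y,W)+I(V;\tilde Y|X,W)\\
&\overset{(b)}{\le}I(V;X|\tilde Y)+I(V;\tilde Y|X)=\delta .
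\end{aligned}
$$

Step (a) uses $I(X;\tilde Y|W)=0$. Step (b) uses $H(V|Z,W)=H(V|Z)$ and the fact that conditioning reduces entropy. Furthermore,

$$
b=H(K|Z)-H(K|V)\le H(K|X)-H(K|V)=\delta_2 .
$$

Now apply Lemma 4 to the kernel $P_{K|Z}$, with $U$ independent of $(W,Z)$, and put $\hat Y=f(Z,U)$. Then $(X,\hat Y)\sim P_{XY}$ and $U$ is independent of $X$. For each $w$, use Lemmas 4 and 5 with the input distribution $P_{Z|W}(\cdot|w)$. Averaging over $w$ gives

$$
H(\hat Y|U,W)\le I(V;Z,K|W)+2I(V;Z|W)+\tfrac12I(V;K|W)\le\tfrac72a+\tfrac32b\le5\delta,
$$

where we used $I(V;K|W)\le I(V;Z,K|W)=a+b$. Moreover,

$$
I(W;\hat Y|U)\le I(W;Z|U)=I(W;Z)=C(X;Y).
$$

Adding the last two bounds gives $H(\hat Y|U)\le C(X;Y)+5\delta$. By (11), this completes the proof of (9).

*The bound (10).* For $\epsilon\ge1$, use Theorem 1. If $\epsilon<1\le I(X;Y)$, convexity gives $\Delta_\epsilon\le(1-\epsilon)\Delta_0+\epsilon\delta$. If $0<I(X;Y)<1$, it gives $\Delta_\epsilon\le(1-\epsilon/I(X;Y))\Delta_0\le(1-\epsilon)\Delta_0$. In both cases (10) follows from (9). If $I(X;Y)=0$, then $\epsilon=0$ and (10) is (9).

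*Binary alphabets.* We use the known optimal representations [7], [11].

Let $\mathcal Y=\{0,1\}$. Take $U$ uniform on $(0,1)$ and $\hat Y=\mathbf 1\{U\le P_{Y|X}(1|X)\}$. Since $\omega_0(1-t)=1-\omega_1(t)$ for almost every $t$,

$$
H(\hat Y|U)=\int_0^1h_b(\omega_1(t))\,dt=I_F(X\to Y).
$$

Let $\mathcal X=\{0,1\}$. Take $U=(Y_0,Y_1)$ to be a maximal coupling of $P_{Y|X}(\cdot|0)$ and $P_{Y|X}(\cdot|1)$, and put $\hat Y=Y_X$. Then

$$
H(\hat Y|U)=\mathbb P\{Y_0\ne Y_1\}H(X)=\sum_{x,y}\big(P_{Y|X}(y|x)-P_{Y|X}(y|1-x)\big)^+\varphi(P_X(x))=I_F(X\to Y).
$$

In both cases $U$ is chosen independent of $X$. Lemma 1, (11) and Corollary 1 give $\Delta_\epsilon\le\Delta_0\le\delta$. ∎

### C. Limits of improvement

We next show that the gap $\delta$ cannot be reduced at any fixed leakage. The private data is a prefix of the useful data, and the length of the prefix is random. A random scale is also what makes the SFRL tight in [7, Proposition 2].

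**Proposition 1.** *Let $L$ take values in $\{1,\dots,n\}$. Let $Y=(Y_1,\dots,Y_n)$ be uniform on $\{1,\dots,m\}^n$ and independent of $L$, and put $X=(L,Y_1,\dots,Y_L)$. Then $\delta\le H(L)$ and $I(X;Y)\ge\ln m$. If $m>n$ and*

$$
\eta=\frac{\epsilon+\ln2}{\ln(m/n)}\le\frac12,
$$

*then*

$$
\Delta_\epsilon\ge H(L)-h_b(\eta)-\eta\ln n .
$$

*Proof.* See Appendix C. ∎

**Theorem 3.** *For every $d>0$, we have*

$$
\Delta_\epsilon^*(d)=d\qquad\text{for }\epsilon\ge1,
$$

*and*

$$
d\le\Delta^*_\epsilon(d)\le d+(1-\epsilon)\min\{5d,1\}\qquad\text{for }0\le\epsilon<1 .
$$

*Proof.* The upper bounds follow from Theorems 1 and 2. For the lower bounds, choose $n$ and $L$ with $H(L)=d$ and let $m\to\infty$ in Proposition 1. ∎

The equality (4) also covers the scenario with hidden private data. The next result shows that this half of (4) has no extension in terms of $\delta$. The proof uses the linear behavior of $g_\epsilon$ under erasures, cf. [3].

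**Proposition 2.** *For every $d>0$ and $\epsilon\ge0$, the difference $h_\epsilon(P_{XY})-g_\epsilon(P_{XY})$ is unbounded over the finite pairs with $\delta\le d$ and $I(X;Y)>\epsilon$. Hence, so is $H(Y|X)+\epsilon-g_\epsilon(P_{XY})$.*

*Proof.* Choose $0<\theta<1$ with $h_b(\theta)\le d$. Let $Y$ be uniform on $m$ letters, and let $X$ be obtained by erasing $Y$ with probability $\theta$. Then $\delta\le H(X|Y)=h_b(\theta)$ and $I(X;Y)=(1-\theta)\ln m$.

Under $X-Y-U$, the erasure event is independent of $(Y,U)$, so $I(X;U)=(1-\theta)I(Y;U)$. Thus $g_\epsilon(P_{XY})\le\epsilon/(1-\theta)$. On the other hand, for large $m$, (3) gives $h_\epsilon(P_{XY})\ge\theta\ln m-h_b(\theta)+\epsilon$. Let $m\to\infty$. ∎

**Remark 3.** For hidden private data, the Gács–Körner notion gives a simple substitute. Let $G$ be the common part of $X$ and $Y$, and generate $U$ from $Y$ by applying the FRL to $(G,Y)$. Then $H(Y|X,U)=I(X;U|Y)=0$ and

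$$
I(X;U)=I(X;U|G)\le I(X;Y|G)=I(X;Y)-H(G).
$$

By (2) and time-sharing with $U=Y$, we obtain $g_\epsilon(P_{XY})=H(Y|X)+\epsilon$ whenever $\epsilon\ge I(X;Y)-H(G)$. Thus the two notions of common information, which are interchangeable in (4), play different roles once the equality is only approximate.

## V. Conclusion

The gap between the privacy-utility trade-off and the upper bound $H(Y|X)+\epsilon$ has been bounded by the excess of Wyner's common information over the mutual information. With direct access and at least one nat of leakage, the optimal coefficient of this excess is one. For smaller leakage it lies between one and six, and without direct access no such bound exists. It remains open whether $h_0(P_{XY})\ge H(Y)-C(X;Y)$ holds for all finite pairs. By Corollary 1, the upper bound $U_2^0$ cannot refute this inequality.

## Appendix A

### Proofs for *Direct access with at least one nat of leakage*

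***Proof of Lemma 2:*** Write $S=S_{p,q}$. Let $R=p(Y')/q(Y')$ with $Y'\sim q$, so that $R>0$, and let $F(s)=\mathbb P\{R\le s\}$. We must show that $\mathbb E\ln S(eR)\le1$.

The function $S$ is continuous, piecewise linear and non-decreasing. It satisfies $S(0)=1$, and $S'=F$ except at finitely many points. Put $\sigma(s)=S(s)-s\ge0$. Since $\sigma'=-(1-F)$, the function $\sigma$ is non-increasing and

$$
\sigma(s)\ge\int_s^\infty(1-F(t))\,dt.\tag{12}
$$

Using Tonelli's theorem twice, we obtain

$$
\mathbb E\ln S(R)=\mathbb E\int_0^R\frac{F}{S}\,ds=\int_0^\infty\frac{F(1-F)}{S}\,ds=\mathbb E\int_R^\infty\frac{1-F}{S}\,ds.\tag{13}
$$

For every $r>0$, we have

$$
\begin{aligned}
1-\ln S(er)+\ln S(r)&=\int_r^{er}\Big(\frac1s-\frac FS\Big)ds\\
&=\int_r^{er}\frac{1-F}{S}\,ds+\int_r^{er}\frac{\sigma}{S}\,\frac{ds}{s}\\
&\overset{(a)}{\ge}\int_r^{er}\frac{1-F}{S}\,ds+\frac{\sigma(er)}{S(er)}\\
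&\overset{(b)}{\ge}\int_r^\infty\frac{1-F}{S}\,ds .
\end{aligned}
$$

Step (a) holds since $\sigma/S$ is non-increasing and $\int_r^{er}ds/s=1$. Step (b) follows from (12) and the monotonicity of $S$. Setting $r=R$, taking expectations and using (13) gives $1-\mathbb E\ln S(eR)\ge0$. ∎

***Proof of Lemma 3:*** Write $p_x=P_{Y|X}(\cdot|x)$ and $q_w=P_{Y|W}(\cdot|w)$. If $P_{XW}(x,w)>0$, the Markov chain gives $p_x\ge P_{W|X}(w|x)\,q_w$. Hence Lemma 2 applies to $(p_x,q_w)$. For each triple $(x,w,y)$ of positive probability, put

$$
s(x,w,y)=S_{p_x,q_w}\!\left(e\,\frac{p_x(y)}{q_w(y)}\right).
$$

Given $(X,W)=(x,w)$, the RV $Y$ has distribution $q_w$. Therefore Lemma 2 yields

$$
\mathbb E\ln s(X,W,Y)\le1.\tag{14}
$$

*Construction.* Let $Q$ be the distribution on $(0,\infty)^{\mathcal Y}$ of independent exponential RVs with mean one. For $p_x(y)>0$ and $q_w(y)>0$, respectively, define

$$
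\alpha_{x,y}(u)=\mathbf 1\Big\{u_{y'}>u_y\frac{p_x(y')}{p_x(y)}\ \ \forall y'\ne y\Big\},
$$

$$
\beta_{w,y}(u)=\exp\big(-(e-1)u_y\big)\,\mathbf 1\Big\{u_{y'}>e\,u_y\frac{q_w(y')}{q_w(y)}\ \ \forall y'\ne y\Big\}.
$$

The function $\alpha_{x,y}$ indicates that $y$ is the unique minimizer of $u_{y'}/p_x(y')$ over $y'$. Hence $\sum_y\alpha_{x,y}=1$ holds $Q$-almost everywhere. Integrating first over the coordinates $y'\ne y$ and then over $u_y$, we find

$$
\int\alpha_{x,y}\,dQ=p_x(y),\qquad\int\beta_{w,y}\,dQ=\frac{q_w(y)}{e},\tag{15}
$$

$$
\int\alpha_{x,y}\beta_{w,y}\,dQ=\Bigg(\sum_{y'\in\mathcal Y}\max\Big\{\frac{p_x(y')}{p_x(y)},\,e\frac{q_w(y')}{q_w(y)}\Big\}\Bigg)^{-1}=\frac{p_x(y)}{s(x,w,y)}.\tag{16}
$$

In (16), the term $y'=y$ equals $e$. It comes from the density of $u_y$ and the exponential factor in $\beta_{w,y}$.

Given $(X,W,Y)=(x,w,y)$, draw $\bar U$ with density

$$
\gamma_{x,w,y}=\frac{s(x,w,y)}{p_x(y)}\,\alpha_{x,y}\,\beta_{w,y}
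$$

with respect to $Q$. By (16), this is a probability density. Let $f(x,u)$ be the minimizer of $u_y/p_x(y)$ over $y$, with a fixed rule for ties. The factor $\alpha_{x,y}$ ensures that $Y=f(X,\bar U)$ almost surely.

*Leakage.* By (15), $\alpha_{x,y}/p_x(y)$ is a probability density. Since $\beta_{w,y}\le1$, the divergence of $\gamma_{x,w,y}$ from this density is at most $\ln s(x,w,y)$.

Average both densities over $(w,y)\sim P_{WY|X}(\cdot,\cdot|x)$. The average of $\gamma_{x,w,y}$ is the density of $P_{\bar U|X=x}$. The average of $\alpha_{x,y}/p_x(y)$ is $\sum_y\alpha_{x,y}=1$, which is the density of $Q$. Joint convexity of the divergence and (14) give

$$
I(X;\bar U)\le\sum_xP_X(x)\,D(P_{\bar U|X=x}\|Q)\le\mathbb E\ln s(X,W,Y)\le1 .
$$

*Conditional information.* By (15), $e\beta_{w,y}/q_w(y)$ is a probability density that does not depend on $x$. Wherever $\gamma_{x,w,y}>0$, the ratio of $\gamma_{x,w,y}$ to this density equals the constant $s(x,w,y)\,q_w(y)/(e\,p_x(y))$. Using it as a reference density for $\bar U$ given $(W,Y)$, we obtain

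$$
I(X;\bar U|W,Y)\le\mathbb E\ln s(X,W,Y)-1+\mathbb E\ln\frac{q_W(Y)}{p_X(Y)}\le I(W;Y|X).
$$

The last step uses (14) and $P_{Y|XW}=P_{Y|W}$. Consequently,

$$
I(X;\bar U|Y)\le I(X;W|Y)+I(X;\bar U|W,Y)\le I(W;X|Y)+I(W;Y|X).
$$

Finally, let $U=(f(x,\bar U))_{x\in\mathcal X}$. This RV is finite and determines $Y$ together with $X$. By data processing, it satisfies both bounds. ∎

## Appendix B

### Proofs for *Direct access with small or zero leakage*

***Proof of Lemma 4:*** Let $\mathcal K$ be the output alphabet and $n=|\mathcal K|$. Let $\bar U=(K_i,T_i)_{i\ge1}$ be an i.i.d. sequence, uniform on $\mathcal K\times(0,1)$. For input $Z$, define

$$
A_i=\mathbf 1\{T_i\le P_{K|Z}(K_i|Z)\},\qquad N=\min\{i:A_i=1\},\qquad f(Z,\bar U)=K_N .
$$

Given $Z=z$, each trial succeeds with probability $1/n$, and $K_N\sim P_{K|Z}(\cdot|z)$. This construction does not involve the distribution of $Z$.

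We have $\mathbb P\{N\ge i\,|\,Z,K_i,T_i\}=(1-1/n)^{i-1}$. Hence the event $\{N\ge i\}$ is independent of $(Z,K_i,T_i)$. Applying the chain rule to the indicators $\mathbf 1\{N=i\}$, we obtain

$$
\begin{aligned}
H(K_N|\bar U)\le H(N|\bar U)&\le\sum_{i\ge1}\mathbb P\{N\ge i\}\,H(A_i\,|\,K_i,T_i,N\ge i)\\
&=\mathbb E[N]\cdot\frac1n\sum_k\int_0^1h_b(\omega_k(t))\,dt\\
&=I_F(Z\to K)+J(Z\to K).
\end{aligned}
$$

Since $Z$ is independent of $\bar U$, replacing $\bar U$ by the finite RV $U=(f(z,\bar U))_z$ does not change the conditional entropy of the output. ∎

***Proof of Lemma 5:*** Letters $k$ with $P_K(k)=0$ contribute nothing. Fix $k$ with $P_K(k)>0$, and write

$$
b_v=P_{K|V}(k|v),\qquad D_v=D(P_{Z|V=v}\|P_Z).
$$

We first express the two integrals through ranks. A related quantile representation of $I_F$ is used in [14]. Partition $(0,1)$ into intervals of lengths $P_Z(z)$, arranged in non-increasing order of $P_{K|Z}(k|z)$. Let $\rho(r)=P_{K|Z}(k|z)$ on the interval of $z$. Given $(Z,V)$, let $R$ be uniform on the interval of $Z$. Then $R$ is uniform on $(0,1)$, and the Markov chain gives

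$$
\mathbb E[b_V|R]=\rho(R)=P_{K|Z}(k|Z).\tag{17}
$$

The density $a_v$ of $R$ given $V=v$ equals $P_{Z|V}(z|v)/P_Z(z)$ on the interval of $z$. Thus $\int a_v\ln a_v=D_v$.

Up to endpoints, $\{r:\rho(r)\ge t\}$ is the interval $(0,\omega_k(t))$. Furthermore,

$$
\varphi(\omega)=\int_0^\omega(-\ln r-1)\,dr,\qquad \varphi(1-\omega)=\int_0^\omega(1+\ln(1-r))\,dr .
$$

Fubini's theorem and (17) therefore give

$$
\int_0^1\varphi(\omega_k(t))\,dt=\mathbb E[-b_V\ln R]-P_K(k),\tag{18}
$$

$$
\int_0^1\varphi(1-\omega_k(t))\,dt=\mathbb E\big[(b_V-P_K(k))(1+\ln(1-R))\big].\tag{19}
$$

In (19) we also used $\mathbb E[1+\ln(1-R)]=0$.

*Proof of (7).* Define $\Gamma(r)=\int_r^1\rho(s)\,ds/s\ge0$. By Tonelli's theorem,

$$
\mathbb E\,\Gamma(R)=\int_0^1\rho(s)\,ds=P_K(k).\tag{20}
$$

For $b_v>0$, consider

$$
q_v(r)=\frac{\rho(r)}{b_v\,r}\exp\Big(-\frac{\Gamma(r)}{b_v}\Big).
$$

This is the derivative of $\exp(-\Gamma(r)/b_v)$ almost everywhere, so its integral over $(0,1)$ is at most one. Moreover, it is positive wherever $a_v$ is positive. Multiplying Gibbs' inequality $\int a_v\ln q_v\le D_v$ by $b_v$ gives

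$$
\mathbb E[-b_v\ln R\,|\,V=v]\le b_vD_v+\mathbb E\Big[b_v\ln\frac{b_v}{\rho(R)}\,\Big|\,V=v\Big]+\mathbb E[\Gamma(R)\,|\,V=v].
$$

If $b_v=0$, this inequality also holds, with the middle term equal to zero, because $\Gamma\ge0$. We average over $v$ and use (18) and (20) to obtain

$$
\int_0^1\varphi(\omega_k(t))\,dt\le\mathbb E\big[P_{K|V}(k|V)\,D_V\big]+\mathbb E\Big[P_{K|V}(k|V)\ln\frac{P_{K|V}(k|V)}{P_{K|Z}(k|Z)}\Big].
$$

Summing over $k$ gives $I_F(Z\to K)\le I(V;Z)+I(V;K|Z)=I(V;Z,K)$.

*Proof of (8).* Put $s_v=b_v/P_K(k)$ and $\theta_v=(s_v-1)/2\ge-\frac12$. Gibbs' inequality with the density $(1+\theta_v)(1-r)^{\theta_v}$ gives

$$
\theta_v\,\mathbb E[1+\ln(1-R)\,|\,V=v]\le D_v+\theta_v-\ln(1+\theta_v).\tag{21}
$$

For all $s\ge0$, we have

$$
s-1-2\ln\frac{1+s}{2}\le\frac12\,(s\ln s-s+1).\tag{22}
$$

Indeed, both sides and their first derivatives vanish at $s=1$, and the second derivatives satisfy $2/(1+s)^2\le1/(2s)$.

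Multiply (21) by $2P_K(k)$, apply (22), and average over $v$. By (19) and $\mathbb E\,s_V=1$,

$$
\int_0^1\varphi(1-\omega_k(t))\,dt\le2P_K(k)\,I(V;Z)+\frac12\,\mathbb E\Big[P_{K|V}(k|V)\ln\frac{P_{K|V}(k|V)}{P_K(k)}\Big].
$$

Summing over $k$ gives (8). ∎

## Appendix C

### Proofs for *Limits of improvement*

***Proof of Proposition 1:*** We have $H(X|Y)=H(L)$ and $I(X;Y)=\mathbb E[L]\ln m\ge\ln m$. Since $C(X;Y)\le H(X)$, it follows that $\delta\le H(L)$. The condition $\eta\le\frac12$ implies $\epsilon<I(X;Y)$.

Let $U$ be feasible. By Lemma 1, we may assume that $Y=f(X,U)$, where $f$ is extended arbitrarily to pairs of probability zero. Write $Y^l=(Y_1,\dots,Y_l)$, and let $f_j$ be the $j$-th coordinate of $f$. By (2),

$$
H(Y|X)+\epsilon-I(Y;U)\ge I(X;U|Y)=H(L)-H(L|Y,U).\tag{23}
$$

We estimate $L$ from $(Y,U)$ by

$$
\hat L=\min\{l:\ f((l,Y^l),U)=Y\}.
$$

Almost surely $\hat L\le L$. If $\hat L\ne L$, then the event

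$$
\mathcal E=\{f_{l+1}((l,Y^l),U)=Y_{l+1}\ \text{for some }l<L\}
$$

occurs. Since $l+1\le L$, this event is determined by $(X,U)$.

Under the product distribution $P_X\times P_U$ and for $l<L$, the letter $Y_{l+1}$ is uniform given $(L,Y^l,U)$. Hence $\mathcal E$ has probability at most $n/m$ under that distribution. By data processing for the divergence,

$$
\epsilon\ge D(P_{XU}\|P_X\times P_U)\ge P_{XU}(\mathcal E)\ln\frac mn-\ln2 .
$$

Thus $\mathbb P\{\hat L\ne L\}\le\eta\le\frac12$, and Fano's inequality gives $H(L|Y,U)\le h_b(\eta)+\eta\ln n$. Substituting this into (23) and taking the infimum over $U$ completes the proof. ∎
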